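\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,mathtools,enumerate,algorithm,algorithmic}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\st}{\colon\,}
\newcommand{\caze}[2]{\medskip\noindent\textbf{Case #1:} \textit{#2}}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}[proposition]{Observation}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\title{Correlation Clustering and Biclustering in Every Symmetric Matrix Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

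\begin{document}
\maketitle

\begin{abstract}
Correlation clustering asks for the partition whose $0/1$ matrix is nearest to a given similarity matrix. Known approximation algorithms measure this distance by counting errors, either in total or, following Puleo and Milenkovic, at each vertex. We give a constant-factor approximation for every real input matrix and every efficiently computable norm that is unchanged by negating rows, negating columns, and permuting columns. Besides the monotone norms of the vertex errors, this covers the spectral norm, all other unitarily invariant norms, and the cut norm. The constant is absolute, one rounding algorithm serves all norms, and it applies to both clustering and biclustering. Under standard complexity assumptions, none of the three invariances can be dropped. We then allow each vertex to lie in $r$ clusters and obtain bicriteria approximations for the same norms (assumed transpose-invariant in the non-bipartite case), with ratio and overlap depending only on $r$. The main tool for this is a locally stable form of the structure theorem for integer matrices of bounded factorization norm.
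\end{abstract}

\section{Introduction}
In the correlation clustering model of Bansal, Blum, and Chawla~\cite{BBC}, every pair of objects is marked as similar or dissimilar, and we look for a partition of the objects, into any number of clusters, that agrees with the marks as far as possible. In the bipartite version, called biclustering, the marked pairs are the entries of a rectangular table. The classical objective is the total number of disagreements, and it admits constant-factor approximations~\cite{BBC,CGW,ACN}.

Puleo and Milenkovic~\cite{PM} asked which other objectives can be approximated. They recorded the number of errors at each vertex and obtained a $48$-approximation for every monotone norm $f$ of this error vector. Charikar, Gupta, and Schwartz~\cite{CGS} lowered the ratio to $7$, and Kalhan, Makarychev, and Zhou~\cite{KMZ} lowered it to $5$. All three papers also treat biclustering, with errors counted on one side only. For the minimax objective a ratio of $3+\epsilon$ is known~\cite{CRS}. Moreover, a single clustering can be within a constant factor of optimal for all $\ell^p$ norms of the error vector~\cite{DMN}, and even for all monotone symmetric norms~\cite{CLY}.

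In all of these objectives, errors only accumulate. They never cancel, and as a result the guarantees say little about very noisy data. If we flip each mark of a perfect clustering with probability $0.49$, then with high probability \emph{every} clustering is a $3$-approximation for every $\ell^p$ objective. The large clusters are nevertheless easy to detect, because the centered noise has spectral norm $O(\sqrt n)$. Algorithms that exploit this have been analyzed in random models rather than through approximation ratios; see~\cite{ZC} and the references there.

We therefore let the objective be a norm of the whole signed error matrix. Given a real matrix $A$, we seek a clustering whose $0/1$ matrix $B$ minimizes $\norm{A-B}$. Our first result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) is a \emph{$500$-approximation, for clustering and for biclustering, in every efficiently computable norm that is unchanged by negating rows, negating columns, and permuting columns.} This class contains the norms of~\cite{PM}, for which the earlier ratios are better. It also contains the two-sided $\ell^p$ objectives for biclustering, the spectral and nuclear norms, every other unitarily invariant norm, and a norm equivalent to the cut norm. We know of no earlier constant-factor approximation in the spectral, nuclear, or cut norm.

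The spectral case gives a local guarantee of a new kind. If $A$ is within spectral distance $\tau$ of some clustering, then \emph{each} of its clusters of size $s\ge 1000\tau$ is recovered up to $O(\tau^2/s)$ vertices. This holds for adversarial noise and does not depend on the number or sizes of the other clusters. The problem also behaves differently from its predecessors: a clustering that is nearly optimal for all symmetric norms of the error vector can be polynomially far from optimal in the spectral norm, and no clustering need be good for all matrix norms at once.

Our second result concerns overlapping clusters. In the model of Bonchi, Gionis, and Ukkonen~\cite{BGU}, studied further by Li, Dau, Puleo, and Milenkovic~\cite{LDPM}, each vertex may join up to $r$ clusters, and two vertices count as similar if they share one. Deciding whether there is a solution without errors is NP-complete for $r=4$~\cite{PRT}, so an approximation algorithm must be allowed a larger overlap. We find a solution whose \emph{overlap and approximation ratio are bounded in terms of $r$ alone} (Theorem~\ref{thm:overlap} and Corollary~\ref{cor:overlap}). For biclustering this holds for all the norms above, and it includes a separate guarantee at every row. For clustering it holds for the transpose-invariant ones, which include the minimax and spectral objectives. The constants here grow like a tower of exponentials of fixed height in $r$.

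Several of our ideas come from earlier work. The first rounding algorithm uses the pivot rule of~\cite{PM} in the simplified form of~\cite{CGS}, with different radii; our contribution is its analysis. For overlapping clusters we use the factorization norm $\gamma_2$, which Jalali and Srebro~\cite{JS} proposed as a relaxation of correlation clustering. Hambardzumyan, Hatami, and Hatami~\cite{HHH} conjectured that a Boolean matrix of bounded $\gamma_2$ norm is a signed sum of boundedly many biclustering matrices. Goh and Hatami~\cite{GH} proved this with polylogarithmically many summands, and Beke, Goh, Hatami, Jaffe, and Naylor~\cite{BGHJN} recently announced a proof of the conjecture. We need a stable, algorithmic version, in which some entries are far from integers and the resulting errors are controlled row by row. We prove it directly (Theorem~\ref{thm:stable}). Its exact case is not new, and the idea of lowering the norm by subtracting the mean of a set of column vectors is taken from~\cite{GH}.

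Spectral norms have also been used as objectives for clustering points around $k$ centers~\cite{KK,Sinop}. That is a different problem, since the centers are free and $k$ is prescribed. The closest result to ours is that of Sinop~\cite{Sinop}, who rounds a subspace at squared spectral distance $\OPT\le1$ from a $k$-partition to a partition at squared distance $O(\sqrt{\OPT})$.

The paper is organized as follows. Section~\ref{sec:formal} defines the class of norms and records its basic properties. Section~\ref{sec:main} treats clustering and biclustering, Section~\ref{sec:stable} treats matrices of bounded factorization norm, and Section~\ref{sec:overlap} treats overlapping clusters. Appendix~\ref{apx:recovery} derives the recovery guarantee. Appendix~\ref{apx:example} separates matrix norms from norms of the error vector. Appendix~\ref{apx:hard} shows that each of the three invariances is needed.

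\section{Framework and Formal Definitions}\label{sec:formal}
Our matrices have rows indexed by $V_1$ and columns indexed by $V_2$. We write $V=V_1\cup V_2$ and $n=|V|$. In the \emph{complete setting} $V_1=V_2$, and in the \emph{bipartite setting} $V_1\cap V_2=\emptyset$. The product $M\circ M'$, the absolute value $|M|$, and inequalities between matrices are entrywise. We identify a set of pairs with its $0/1$ matrix, write $\overline B$ for the complement of $B$, and write $\one_J$ for the indicator vector of $J$.

\begin{definition}
A \emph{clustering} is a partition of $V$. Its \emph{matrix} has entry $1$ at $(u,v)\in V_1\times V_2$ if $u$ and $v$ share a cluster, and entry $0$ otherwise. A \emph{fractional clustering} is a pseudometric $x$ on $V$ with values in $[0,1]$. Its \emph{matrix} is given by $X_{uv}=1-x_{uv}$ for $(u,v)\in V_1\times V_2$.
\end{definition}

\begin{quote}
\textbf{$\norm{\cdot}$-Correlation Clustering}\\
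\textbf{Input:} A rational matrix $A$.\\
\textbf{Output:} A clustering, with matrix $B$.\\
\textbf{Objective:} Minimize $\norm{A-B}$.
\end{quote}
The entries of $A$ are target values, not weights, and they need not lie in $[0,1]$.

\begin{assumption}\label{ass}
The function $\norm{\cdot}$ is a seminorm that is unchanged by
\begin{enumerate}[(1)]
\item negating a row,
\item negating a column, and
\item permuting the columns.
\end{enumerate}
\end{assumption}
We call such a seminorm \emph{admissible}. If $f$ is any monotone norm, symmetric or not, then applying $f$ to the vector of row sums of $|M|$ gives an admissible norm. For a $0/1$ input this is the objective of~\cite{PM}. We may add to it any monotone symmetric norm of the column sums of $|M|$. Unitarily invariant norms and $\ell^p\to\ell^q$ operator norms are admissible. So is the semidefinite relaxation of the $\ell^\infty\to\ell^1$ norm, which is within a constant factor of the cut norm~\cite{AN}.

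Our rounding algorithms never look at $A$ or at the norm. They turn a fractional solution $X$ into a discrete solution $R$ such that
\begin{equation}\label{eq:round}
\norm{R-B}\le c\,\norm{X-B}\qquad\text{for every feasible discrete solution }B.
\end{equation}

\begin{observation}\label{obs:reduce}
If $\norm{A-X}\le\OPT+\xi$ and \eqref{eq:round} holds, then $\norm{A-R}\le(2c+1)\OPT+c\xi$.
\end{observation}
\begin{proof}
For an optimal $B$ we have $\norm{X-B}\le2\OPT+\xi$ and $\norm{A-R}\le\OPT+\norm{R-B}$.
\end{proof}

Call a norm \emph{efficient} if it can be evaluated to any number of bits in polynomial time and is within a factor $2^{\mathrm{poly}(n)}$ of the maximum-entry norm. All our relaxations are convex, so for an efficient norm the ellipsoid method~\cite{GLS} finds $X$ with $\xi$ exponentially small. The nonzero values of $\norm{A-B}$ over integer matrices $B$ are at least some $\mu>0$ of polynomial bit length, and we take $\xi\le\mu/(30c)$. The output then has cost at most $(2c+2)\OPT$, even when $\OPT=0$. We ignore exponentially small violations of the constraints. A fractional clustering can be repaired by moving it toward the point with all distances $2/3$, and the constraints of Sections~\ref{sec:stable} and~\ref{sec:overlap} are used with room to spare.

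A \emph{rectangle} is a set $I\times J$ with $I\subseteq V_1$ and $J\subseteq V_2$; empty rectangles are always discarded. A family of rectangles has \emph{overlap} at most $d$ if each row and each column meets at most $d$ of them. The union of a family of overlap $1$ is a \emph{blocky} matrix, and the rectangles are its \emph{blocks}. Matrices of clusterings are blocky, and so are entrywise products of blocky matrices. Finally, $\gamma_2(M)$ is the least $\gamma$ for which $M_{uv}=\ip{a_u}{b_v}$ with Euclidean vectors of lengths $|a_u|\le1$ and $|b_v|\le\gamma$. It is a norm, it is computable by semidefinite programming, and it is at most $1$ on blocky matrices.

\begin{observation}\label{obs:color}
If $Q$ is blocky, then $\overline Q=2\,\Ex K$ for a random blocky matrix $K\le\overline Q$.
\end{observation}
\begin{proof}
Give each block, and each row or column in no block, one of two colors independently at random. Rows and columns inherit the color of their block. Let $K$ consist of the pairs whose colors differ.
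\end{proof}

\begin{lemma}\label{lem:basic}
Let $\norm{\cdot}$ be admissible and let $M$ be any matrix.
\begin{enumerate}[(a)]
\item If $D$ is diagonal with $|D|\le1$ and all row and column sums of $|P|$ are at most $1$, then $\norm{DMP}\le\norm M$.
\item If $Q$ is blocky, then $\norm{Q\circ M}\le\norm M$ and $\norm{\overline Q\circ M}\le2\norm M$.
\item For every matrix $Y$, we have $\norm{Y\circ M}\le2\gamma_2(Y)\norm M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $D$ is a convex combination of diagonal sign matrices. By Birkhoff's theorem, $|P|$ is a convex combination of partial permutation matrices. Restore the signs, and note that a signed partial permutation matrix is the average of two signed permutation matrices.

(b) Give the blocks independent random signs. Let $D$ and $D'$ be the diagonal matrices that assign to each row and each column the sign of its block, or $0$ if it has none. Then $Q\circ M=\Ex\,DMD'$, and $\overline Q\circ M=M-Q\circ M$.

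(c) By Grothendieck's inequality, with constant less than $2$, a matrix $Y$ with $\gamma_2(Y)\le1/2$ is a convex combination of rank-one $\pm1$ matrices~\cite{Pisier}. Entrywise multiplication by such a matrix preserves $\norm{\cdot}$.
\end{proof}

The next lemma is our substitute for a charging argument. We cannot charge individual errors to individual entries, but we can charge one rectangle to another with the same rows.

\begin{lemma}\label{lem:move}
Let $(I_t\times J_t)_t$ and $(I_t\times J'_t)_t$ be two families of overlap at most $d$, and define
\[
\Phi(M)=\sum_t\operatorname{diag}(\one_{I_t})\,M\,\frac{\one_{J_t}\one_{J'_t}^{\top}}{\max\{|J_t|,|J'_t|\}}.
\]
Then $\norm{\Phi(M)}\le d^2\norm M$ for every admissible seminorm.
\end{lemma}
\begin{proof}
Write the sum as $\sum_tD_tMP_t$. For independent random signs $\sigma_t$, it equals $\Ex\,(\sum_t\sigma_tD_t)M(\sum_t\sigma_tP_t)$. After division by $d$, each of the two outer factors satisfies the hypothesis of Lemma~\ref{lem:basic}(a).
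\end{proof}

Say that $M$ is \emph{$\eta$-dense} on $I\times J$ if $\sum_{v\in J}M_{uv}\ge\eta|J|$ for every $u\in I$. A seminorm $N$ is \emph{monotone} if $|M|\le|M'|$ implies $N(M)\le N(M')$.

\begin{corollary}\label{cor:dense}
Let $Q$ be the union of a family of overlap at most $d$, and let $M$ be $\eta$-dense on each of its rectangles, where $\eta>0$.
\begin{enumerate}[(a)]
\item If $d=1$, then $\norm Q\le\norm M/\eta$ for every admissible seminorm.
\item In general, $N(Q)\le d^2N(M)/\eta$ for every monotone admissible seminorm $N$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $J'_t=J_t$ in Lemma~\ref{lem:move}. Then $\Phi(M)\ge\eta Q$, which gives (b). If $d=1$, each row of $\Phi(M)$ is the corresponding row of $Q$ times a number that is at least $\eta$. Rescaling the rows by Lemma~\ref{lem:basic}(a) gives (a).
\end{proof}

\section{A Rounding Algorithm for Clustering and Biclustering}\label{sec:main}
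Algorithm~\ref{alg:main} applies in both settings. Earlier analyses of this kind of algorithm count the errors in each row. For a general norm we must also control where the errors lie. We will cover them by a few blocky matrices and charge each block to a rectangle on which the fractional solution is already wrong.

\begin{algorithm}[h]
\caption{Round a fractional clustering $x$.}\label{alg:main}
\begin{algorithmic}
\STATE Let $S=V$.
\WHILE{$S\cap V_1\ne\emptyset$}
\STATE For each $u\in S\cap V_1$, let $T^*_u=\{w\in S\cap V_2\st x_{uw}\le1/10\}$.
\STATE Take as pivot a row $u\in S\cap V_1$ with $|T^*_u|$ largest.
\STATE Output the cluster $\{w\in S\st x_{uw}\le3/10\}$ and remove it from $S$.
\ENDWHILE
\STATE Make each vertex left in $S$ a singleton cluster.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $x$ be a fractional clustering with matrix $X$, and let $R$ be the matrix of the clustering returned by Algorithm~\ref{alg:main}. For every clustering, with matrix $B$, and every admissible seminorm,
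\[ \norm{R-B}\le245\,\norm{X-B}. \]
\end{theorem}
\begin{proof}
Let $E=X-B$. Then $E_{vw}=-x_{vw}$ where $B_{vw}=1$, and $E_{vw}=1-x_{vw}$ elsewhere. Hence $|E|=E-2B\circ E$, and
\begin{equation}\label{eq:abs}
\norm{\,|E|\,}\le3\norm E,\qquad |E_{vw}|\ge\min\{x_{vw},\,1-x_{vw}\}.
\end{equation}
Put $\delta=1/30$. For each cluster $C$ of $B$ for which $C_1=C\cap V_1$ and $C_2=C\cap V_2$ are nonempty, define
\[
I_C=\Bigl\{v\in C_1\st\sum_{w\in C_2}x_{vw}\le\delta|C_2|\Bigr\},\qquad
J_C=\{w\in C_2\st x_{vw}\le\delta\text{ for some }v\in I_C\}.
\]
Call $I_C\cup J_C$ the \emph{core} of $C$. If the core is nonempty, then so are both $I_C$ and $J_C$. Averaging the triangle inequality over $C_2$ shows that two vertices of $I_C$ are within distance $2\delta$. So every vertex of $I_C$ is within $3\delta$ of the whole core, and the core has diameter at most $4\delta$.

Write $B=B_1+B_2+B_3$, where the three matrices have blocks $(C_1\setminus I_C)\times C_2$, $I_C\times(C_2\setminus J_C)$, and $I_C\times J_C$, respectively. Then
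\[ R-B=R\circ\overline B-(B_1+B_2)\circ\overline R-B_3\circ\overline R, \]
and we bound the three terms in turn.

\caze{1}{Pairs joined by $R$ and separated by $B$.}
Write $\overline B=2\,\Ex K$ as in Observation~\ref{obs:color}. The clusters of $R$ have diameter at most $3/5$, so $E\ge2/5$ on the support of the blocky matrix $R\circ K$. Corollary~\ref{cor:dense}(a) gives $\norm{R\circ K}\le\frac52\norm E$. Thus $\norm{R\circ\overline B}\le5\norm E$.

\caze{2}{Pairs of $B_1$ or $B_2$ separated by $R$.}
The matrix $-E$ is $\delta$-dense on every block of $B_1$ and of $B_2$, so each of them has norm at most $30\norm E$. By Lemma~\ref{lem:basic}(b), $\norm{(B_1+B_2)\circ\overline R}\le120\norm E$.

\caze{3}{Pairs of $B_3$ separated by $R$.}
A core that lies inside one cluster of $R$ contributes nothing. Consider any other core. It contains a row, so some cluster output in the main loop meets it. If $u$ is the pivot of the first such cluster, we say that $u$ \emph{splits} $C$. At that iteration the whole core is in $S$. It contains a vertex at distance at most $3/10$ from $u$ and a vertex at distance more than $3/10$ from $u$. Therefore
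\begin{equation}\label{eq:annulus}
\tfrac15\le x_{uv}\le\tfrac25\quad(v\in I_C),\qquad x_{uw}\le\tfrac{13}{30}\quad(w\in J_C).
\end{equation}

For each pivot $u$ that splits some cluster, let $I_u$ and $J_u$ be the unions of the sets $I_C$ and $J_C$ over all $C$ that it splits. Let $Q$ be the blocky matrix with blocks $I_u\times J_u$. We have $B_3\circ\overline R=Q\circ B\circ\overline R$, so $\norm{B_3\circ\overline R}\le2\norm Q$. It remains to bound $\norm Q$.

Fix such a pivot $u$ and a row $v\in I_u$, and take $T^*_u$ and $T^*_v$ as they are in the iteration of $u$. If $w\in T^*_u$, then \eqref{eq:annulus} gives $1/10\le x_{vw}\le1/2$. If $w\in J_u\setminus T^*_v$, then $1/10<x_{vw}\le5/6$, where the first inequality holds because $w\in S$. In both cases $|E_{vw}|\ge1/10$ by \eqref{eq:abs}. The choice of pivot gives $|T^*_v|\le|T^*_u|$. So, with $\lambda_u=\min\{1,|T^*_u|/|J_u|\}$,
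\[
\frac{\sum_{w\in T^*_u}|E_{vw}|}{\max\{|T^*_u|,|J_u|\}}\ge\frac{\lambda_u}{10},\qquad
\frac{\sum_{w\in J_u}|E_{vw}|}{|J_u|}\ge\frac{1-\lambda_u}{10}.
\]

The sets $T^*_u$ of different pivots are disjoint, since each lies in the cluster of its pivot. Apply Lemma~\ref{lem:move} to $|E|$ twice with $d=1$: once from the rectangles $I_u\times T^*_u$ to the rectangles $I_u\times J_u$, and once from the latter to themselves. The sum of the two resulting matrices has norm at most $6\norm E$. Each of its rows is the corresponding row of $Q$ times a number that is at least $1/10$. Rescaling the rows gives $\norm Q\le60\norm E$, and so $\norm{B_3\circ\overline R}\le120\norm E$.

\medskip
The three bounds add up to $245\norm E$.
\end{proof}

Minimizing $\norm{A-X}$ over fractional clusterings and applying Observation~\ref{obs:reduce} gives our first approximation result.

\begin{corollary}\label{cor:main}
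For every efficient admissible norm, $\norm{\cdot}$-Correlation Clustering has a deterministic polynomial-time $500$-approximation, in both the complete and the bipartite setting.
\end{corollary}

\section{A Rounding Algorithm for Bounded Factorization Norm}\label{sec:stable}
When clusters overlap, the triangle inequality fails, but the $\gamma_2$ norm remains bounded. In this section we round an arbitrary matrix of bounded $\gamma_2$ norm to a \emph{signed sum} $\sum_{i\le L}\pm Q_i$ of blocky matrices. The errors will be charged to the \emph{fractional entries}
\[ F_\epsilon(X)=\{(u,v)\st X_{uv}\text{ is at distance more than $\epsilon$ from every integer}\}. \]

\begin{theorem}\label{thm:stable}
For all $\gamma\ge0$ and $0<\theta\le1/4$ there are constants $\epsilon>0$, $L$, and $c$ with the following property. Given $X_{uv}=\ip{a_u}{b_v}$ with $|a_u|\le1$ and $|b_v|\le\gamma$, one can find in polynomial time a signed sum $R$ of at most $L$ blocky matrices such that
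\[ N(\{|X-R|>\theta\})\le c\,N(F_\epsilon(X)) \]
for every monotone admissible seminorm $N$.
\end{theorem}
Taking $N$ to be the $\ell^1$ norm of a single row, we see that \emph{each} row has at most $c$ errors per fractional entry in that row. If $X$ is an integer matrix, then $R=X$.

\begin{proof}
We assume $|b_v|^2\le g=h/64$ for all $v$ and use induction on the integer $h$, for all $\theta$ at once. If $h=0$, take $R=0$. Otherwise let $\epsilon',L',c'$ be the constants for $h-1$ and $\theta/2$, and put
\[ \epsilon=\min\{\epsilon'/3,\ \theta/2\}\le1/8,\qquad m=\lceil(g+1)/\epsilon^2\rceil. \]
Call a set $P$ of $m$ columns a \emph{sunflower} if there is a number $\kappa$ with $1/8\le\kappa\le g-1/32$ such that $\kappa\le\ip{b_v}{b_w}\le\kappa+1/m$ for all distinct $v,w\in P$. Write $b_P$ for the mean of the vectors $b_v$ with $v\in P$.

\medskip\noindent\textbf{Claim 1.} \emph{If $P$ is a sunflower, then $b_P$ and the vectors $b_v-b_P$ for $v\in P$ have squared length at most $g-1/64$. Also, for each row $u$, some $v\in P$ satisfies $|\ip{a_u}{b_v-b_P}|\le\epsilon$.}

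The Gram matrix of $P$ is $\kappa\one\one^\top+\Delta$, where $\Delta$ is symmetric and each row sum of $|\Delta|$ is at most $g+1$. Since $(g+1)/m\le1/64$, both $\ip{b_v}{b_P}$ and $|b_P|^2$ are within $1/64$ of $\kappa$. Hence
\[ |b_P|^2\le g-\tfrac1{64},\qquad |b_v-b_P|^2\le g-\kappa+\tfrac3{64}\le g-\tfrac1{64}. \]
The Gram matrix of the vectors $b_v-b_P$ is $\Pi\Delta\Pi$, where $\Pi$ is the orthogonal projection onto $\one^\perp$. Its spectral norm is at most $g+1$. So $\sum_{v\in P}\ip{a_u}{b_v-b_P}^2\le g+1\le m\epsilon^2$, which proves the claim.

\medskip\noindent\textbf{Claim 2.} \emph{There is a constant $q$ with the following property. If $q$ columns have vectors at pairwise distance more than $1/4$, and some row $u$ has $|X_{uv}|\ge1/2$ on all of them, then they contain a sunflower.}

At least half of these entries have the same sign. Color each pair of the corresponding columns by $\lfloor m\ip{b_v}{b_w}\rfloor$. The number of colors is bounded, so for large $q$ Ramsey's theorem gives a set $P$ of $m$ columns whose pairwise inner products lie in one interval $[\kappa,\kappa+1/m]$. From $1/16<|b_v-b_w|^2\le2g-2\kappa$ we get $\kappa\le g-1/32$. From $|\ip{a_u}{b_P}|\ge1/2$ we get $1/4\le|b_P|^2\le\max\{\kappa,0\}+(g+1)/m$, and so $\kappa\ge1/8$. This proves the claim.

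\begin{algorithm}[h]
\caption{Round a factorization $X_{uv}=\ip{a_u}{b_v}$, with parameters $h\ge1$ and $\theta$.}\label{alg:stable}
\begin{algorithmic}
\STATE Let $S=V_2$.
\REPEAT
\STATE Let $Z\subseteq S$ be a maximal set of columns whose vectors are at pairwise distance more than $1/4$.
\STATE If some row $u$ has $|X_{uv}|\ge1/2$ on $q$ columns $v\in Z$, find a sunflower among them and remove it from $S$.
\UNTIL{there is no such row}
\STATE For $v\in S$, choose $\pi(v)\in Z$ with $|b_v-b_{\pi(v)}|\le1/4$.
\STATE Form $X'$ and $X''$ from the row vectors $a_u$ and the column vectors $b'_v=b_P$ and $b''_v=b_v-b_P$ for $v$ in a removed sunflower $P$, with $b'_v=b''_v=0$ for $v\in S$.
\STATE Round $X'$ and $X''$ recursively, with parameters $h-1$ and $\theta/2$, to obtain $R'$ and $R''$.
\STATE Return $R$, where $R_{uv}=\lfloor X_{u\pi(v)}+1/2\rfloor$ for $v\in S$, and $R_{uv}=R'_{uv}+R''_{uv}$ for $v\notin S$.
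\end{algorithmic}
\end{algorithm}

\medskip
By the two claims, Algorithm~\ref{alg:stable} is well defined and runs in polynomial time.

We first check the form of $R$. On the columns of $S$, each row of $R$ is constant on the classes $\pi^{-1}(z)$, is nonzero on fewer than $q$ classes, and has entries of absolute value at most $\sqrt g+1$. So each row is a sum of at most $q(\sqrt g+1)$ terms $\pm\one_{\pi^{-1}(z)}$. Since the classes are disjoint, the $i$th positive terms of all rows form a blocky matrix, and likewise for the negative terms. A blocky matrix stays blocky when some columns are set to zero. We may therefore take $L=2L'+2q\lceil\sqrt g+1\rceil$.

Now we bound the errors. If $v\in S$ and $X_{uv}$ is within $\epsilon$ of an integer, then $X_{u\pi(v)}$ is within $3/8$ of the same integer, and so $|X_{uv}-R_{uv}|\le\epsilon$. On the other columns $X=X'+X''$. Thus
\[ \{|X-R|>\theta\}\ \le\ F_\epsilon(X)+\{|X'-R'|>\theta/2\}+\{|X''-R''|>\theta/2\}. \]
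Suppose that row $u$ has no entry of $F_\epsilon(X)$ in a removed sunflower $P$. By Claim~1, $\ip{a_u}{b_P}$ is within $2\epsilon$ of an integer. Hence every entry of $X'$ and $X''$ on $\{u\}\times P$ is within $3\epsilon\le\epsilon'$ of an integer. It follows that $F_{\epsilon'}(X')$ and $F_{\epsilon'}(X'')$ are both at most the matrix product $F_\epsilon(X)\sum_P\one_P\one_P^\top$. The removed sunflowers are disjoint, so by Lemma~\ref{lem:basic}(a) this product has $N$-value at most $mN(F_\epsilon(X))$. The induction hypothesis now gives the theorem with $c=1+2mc'$.
\end{proof}

Theorem~\ref{thm:stable} concerns monotone seminorms, and the spectral and nuclear norms are not monotone. To reach them, define the \emph{envelope} of an admissible seminorm by
\[ N(M)=\inf\{\norm Y\st Y\ge|M|\}. \]
This is a monotone admissible seminorm, and it is transpose-invariant if $\norm{\cdot}$ is.

\begin{lemma}\label{lem:transfer}
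Let $\norm{\cdot}$ be admissible, with envelope $N$. Let $R$ and $B$ each be a signed sum of at most $L$ blocky matrices, and let $\gamma_2(X)\le L$. If $N(\{|X-R|\ge1/2\})\le c\,N(F_\epsilon(X))$, then
\[ \norm{R-B}\le8L^29^L(c/\epsilon^2+4)\,\norm{X-B}. \]
\end{lemma}
\begin{proof}
Let $M=R-B=\sum_{i\le2L}\pm Q_i$. We first show that $\norm M\le9^LN(M)$. By Corollary~\ref{cor:dense}(a), every blocky $Q$ satisfies $\norm Q\le N(Q)$. For $T\subseteq\{1,\dots,2L\}$, let $Z_T$ be the set of pairs that lie in $Q_i$ exactly when $i\in T$. Applying Observation~\ref{obs:color} independently for each $i\notin T$ gives $Z_T=2^{2L-|T|}\,\Ex K$ for a random blocky $K\le Z_T$. So $\norm{Z_T}\le2^{2L-|T|}N(Z_T)$. The matrix $M$ takes a constant value $m_T$ on $Z_T$, and $|m_T|N(Z_T)\le N(M)$ by monotonicity. Summing over $T$ gives $\norm M\le3^{2L}N(M)$.

Next let $E=X-B$. Since $\gamma_2(E)\le2L$, Lemma~\ref{lem:basic}(c) gives $N(E\circ E)\le\norm{E\circ E}\le4L\norm E$. Since $B$ and $R$ are integer matrices,
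\[ F_\epsilon(X)\le\epsilon^{-2}E\circ E,\qquad |M|\le2L\bigl(\{|X-R|\ge1/2\}+4E\circ E\bigr). \]
Hence $N(M)\le2L(c/\epsilon^2+4)\cdot4L\norm E$.
\end{proof}

\begin{corollary}\label{cor:signed}
For every $\gamma$ there are constants $L$ and $c$ with the following property. Given $A$ and an efficient admissible norm, one can find in polynomial time a signed sum $R$ of at most $L$ blocky matrices such that $\norm{A-R}\le c\,\norm{A-B}$ for every integer matrix $B$ with $\gamma_2(B)\le\gamma$.
\end{corollary}
\begin{proof}
Minimize $\norm{A-X}$ subject to $\gamma_2(X)\le\gamma$, and round $X$ by Theorem~\ref{thm:stable} with $\theta=1/4$. The same theorem, applied to $B$, shows that $B$ is a signed sum of boundedly many blocky matrices. Now use Lemma~\ref{lem:transfer} and Observation~\ref{obs:reduce}.
\end{proof}

\section{A Rounding Algorithm for Overlapping Clusters}\label{sec:overlap}
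The output of Section~\ref{sec:stable} may subtract one block from another. We now convert it to a genuine family of overlapping clusters. Throughout this section $r$ is fixed, and both the word ``bounded'' and the $O(\cdot)$ notation refer to constants that depend only on $r$.

\begin{definition}
An \emph{$r$-overlapping clustering} is a family of subsets of $V$, called clusters, such that each vertex lies in at least one and at most $r$ of them. Its \emph{matrix} has entry $1$ at $(u,v)\in V_1\times V_2$ if some cluster contains both $u$ and $v$, and entry $0$ otherwise.
\end{definition}

\begin{observation}\label{obs:ie}
The matrix $B$ of an $r$-overlapping clustering has $\gamma_2(B)\le2^r$ and is a signed sum of at most $2\cdot4^r$ blocky matrices.
\end{observation}
\begin{proof}
By inclusion--exclusion, $B$ is a signed sum of rectangles forming a family of overlap at most $2^r$. Using one coordinate for each rectangle gives $\gamma_2(B)\le2^r$. Now let each row and each column number the rectangles that meet it. Fix $i,j\le2^r$ and a sign, and restrict each rectangle of that sign to the rows that number it $i$ and the columns that number it $j$. The restricted rectangles form a blocky matrix, and these matrices, with their signs, add up to $B$.
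\end{proof}

\begin{definition}
Let $k=\binom{2r}r+1$. A \emph{fractional $r$-overlapping clustering} is a matrix $X$ with entries in $[0,1]$ and $\gamma_2(X)\le2^r$ such that
\begin{equation}\label{eq:ladder}
\sum_iX_{u_iv_i}+\sum_{j<i}(1-X_{u_iv_j})\ge1\qquad(u_1,\dots,u_k\in V_1,\ v_1,\dots,v_k\in V_2).
\end{equation}
In the complete setting we also require that $X$ be symmetric with unit diagonal and that
\begin{equation}\label{eq:claw}
\sum_i(1-X_{u_iv})+\sum_{j<i}X_{u_iu_j}\ge1\qquad(u_0,\dots,u_r,v\in V).
\end{equation}
Vertices may be repeated in both families of inequalities.
\end{definition}
This is a relaxation. Inequality \eqref{eq:claw} holds for a discrete solution by the pigeonhole principle. Inequality \eqref{eq:ladder} follows from the skew Bollob\'as theorem~\cite{Frankl}: if sets $\mathcal A_1,\dots,\mathcal A_t$ and $\mathcal B_1,\dots,\mathcal B_t$ of size at most $r$ satisfy $\mathcal A_i\cap\mathcal B_i=\emptyset$ for all $i$ and $\mathcal A_i\cap\mathcal B_j\ne\emptyset$ for all $j<i$, then $t\le\binom{2r}r$.

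\begin{theorem}\label{thm:overlap}
For every $r$ there are constants $r'$, $c$, and $\epsilon>0$ with the following property. Given a fractional $r$-overlapping clustering $X$, one can find in polynomial time an $r'$-overlapping clustering whose matrix $R$ satisfies
\[ N(\{|X-R|\ge1/2\})\le c\,N(F_\epsilon(X)). \]
In the bipartite setting this holds for every monotone admissible seminorm $N$. In the complete setting it holds for every such $N$ that is transpose-invariant.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:stable} with $\theta=(k+r+1)^{-2}$ to obtain $R^0=\sum_{i\le L}\pm Q_i$. Let $\Bad=\{|X-R^0|>\theta\}$. It suffices to bound the left side by $O(N(\Bad))$. Call a pair outside $\Bad$ \emph{sure}. On a sure pair $R^0$ is $0$ or $1$, and we speak of a \emph{sure zero} or a \emph{sure one}.

Regard the blocks of $Q_1,\dots,Q_L$ as distinct \emph{labels}, each carrying the sign of its matrix. Let $\Lambda(u)$ be the set of labels that meet row $u$, and $\Lambda'(v)$ the set that meet column $v$. These sets have size at most $L$. Writing $s(T)$ for the sum of the signs in a set $T$ of labels, we have $R^0_{uv}=s(\Lambda(u)\cap\Lambda'(v))$.

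Let $\eta=\theta/(L+1)$, and let $D$ be a nonempty set of columns. A label is \emph{$D$-heavy} if it meets at least $\eta|D|$ columns of $D$. There are at most $L/\eta$ such labels. The \emph{$D$-type} of a row $u$ is the set of $D$-heavy labels in $\Lambda(u)$, so the number of types is bounded. The row $u$ is \emph{$D$-typical} if fewer than $\eta|D|$ pairs of $\{u\}\times D$ lie in $\Bad$. A union bound gives the following fact.
\begin{quote}
$(*)$ If $u$ is $D$-typical of type $H$ and $v\in D$ is uniformly random, then with probability at least $1-\theta$ the pair $(u,v)$ is sure and $R^0_{uv}=s(H\cap\Lambda'(v))$.
\end{quote}

\begin{algorithm}[h]
\caption{$\textsc{Cover}(Y,J)$, for rows $Y$ and columns $J$ that all carry the labels in a fixed set $T$.}\label{alg:cover}
\begin{algorithmic}
\STATE Let $D=\{v\in J\st(u,v)\text{ is a sure zero for some }u\in Y\}$.
\IF{$D=\emptyset$}
\STATE Output the rectangle $Y\times J$.
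\ELSE
\STATE Let $Y^\circ$ be the set of rows in $Y$ that are not $D$-typical.
\STATE Output the rectangle $Y^\circ\times J$, and record $Y^\circ\times D$ as a \emph{witness}.
\FOR{each type $H$ for which the set $Y_H$ of $D$-typical rows in $Y$ of type $H$ is nonempty}
\STATE Call $\textsc{Cover}(Y_H,\ \{v\in J\st H\cap\Lambda'(v)=T\})$.
\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

For each set $T$ with $s(T)=1$ that is contained in some $\Lambda(u)$, run Algorithm~\ref{alg:cover} starting from $Y=\{u\st T\subseteq\Lambda(u)\}$ and $J=\{v\st T\subseteq\Lambda'(v)\}$. The labels of $T$ are always heavy, so every type that occurs contains $T$.

We claim that each branch of the recursion has fewer than $L+k$ steps. In a step with $H\ne T$, a label of $H\setminus T$ meets all later rows and no later column, so it is never heavy again. A row has at most $L$ labels, so there are at most $L$ such steps.

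Suppose there are $k$ steps with $H=T$, taken from calls with row sets $Y_1\supseteq\dots\supseteq Y_k$ and sets $D_1,\dots,D_k$. Choose $v_j\in D_j$ uniformly and independently. Choose $u_j\in Y_j$, as a function of $v_j$ alone, so that $(u_j,v_j)$ is a sure zero. For $j<i$, the row $u_i$ is $D_j$-typical of type $T$ and is independent of $v_j$. By $(*)$ and a union bound, with positive probability every pair $(u_i,v_j)$ with $j<i$ is a sure one. The left side of \eqref{eq:ladder} is then at most $\binom{k+1}2\theta\le1/2$. This contradiction proves the claim.

Each $T$ therefore leads to a bounded number of calls, and each row or column takes part for at most $2^L$ sets $T$. So the output rectangles and the witnesses both have bounded overlap. Let $W$ be the union of $\Bad$ and all the witnesses. Since $\Bad$ is $\eta$-dense on each witness, Corollary~\ref{cor:dense}(b) gives $N(W)=O(N(\Bad))$. Moreover:
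\begin{quote}
$(**)$ A pair outside $W$ is sure, and it is a sure one exactly when it lies in an output rectangle.
\end{quote}
Indeed, a sure zero in an output rectangle lies in the witness of the same call. Conversely, let $(u,v)$ be a sure one and take $T=\Lambda(u)\cap\Lambda'(v)$. For this $T$, the column $v$ is present in every call that contains $u$, including the call that outputs $u$.

\caze{1}{The bipartite setting.}
Form a cluster $I\cup J$ for each output rectangle $I\times J$, and add all singletons. The overlap is bounded, and $(**)$ gives $\{|X-R|\ge1/2\}\le W$.

\caze{2}{The complete setting.}
The cluster $I\cup J$ would now also join the pairs inside $I$ and inside $J$. We first trim these sets and then divide them into parts.

For each output rectangle $I\times J$, let $I'$ consist of the $u\in I$ with fewer than $\theta|J|$ pairs of $W$ in $\{u\}\times J$. Let $J'$ consist of the $v\in J$ with fewer than $\theta|I|$ pairs of $W$ in $I\times\{v\}$. Let $W_1$ be the union of all the sets $(I\times J)\setminus(I'\times J')$. The matrix $W$ is $\theta$-dense on $(I\setminus I')\times J$, and $W^\top$ is $\theta$-dense on $(J\setminus J')\times I$. By Corollary~\ref{cor:dense}(b) and transpose-invariance, $N(W_1)=O(N(W))$.

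Since $(r+1)\theta\le1$, any $r+1$ vertices of $I'$ form sure ones with a common column of $J$. By \eqref{eq:claw} and $\binom{r+2}2\theta\le1/2$, it follows that
\begin{equation}\label{eq:noindep}
\text{no $u_0,\dots,u_r\in I'$ satisfy $X_{u_iu_j}\le\theta$ for all $j<i$.}
\end{equation}
The same holds for $J'$, because $X$ is symmetric.

We partition each of $I'$ and $J'$ by the following recursion on a set $Z$. Let $D$ be the set of $v\in Z$ such that $(u,v)$ is a sure zero for some $u\in Z$. If $D=\emptyset$, make $Z$ a part. Otherwise let $D^\circ$ be the set of vertices of $D$ that are not $D$-typical as rows. Make $(Z\setminus D)\cup D^\circ$ a part, record the rectangle $D^\circ\times D$, divide $D\setminus D^\circ$ by $D$-type, and recurse on each nonempty class.

This recursion also has bounded depth. Suppose a branch contains $t=k+r+1$ calls, on sets $Z_1\supseteq\dots\supseteq Z_t$, with nonempty sets $D_1,\dots,D_t$. Let $H_j$ be the common $D_j$-type of $Z_{j+1}$. Choose $v_j\in D_j$ and $u_j\in Z_j$ as before, and put $\psi_j=s(H_j\cap\Lambda'(v_j))$ for $j<t$. Since $t(t-1)\theta<1$, fact $(*)$ gives an outcome in which, for all $j<i$, both $(u_i,v_j)$ and $(v_i,v_j)$ are sure with value $\psi_j$. Among the $k+r$ values $\psi_j$, either $k$ equal $1$ or $r+1$ equal $0$. In the first case the corresponding pairs $(u_j,v_j)$ violate \eqref{eq:ladder}. In the second case the corresponding vertices $v_j$ violate \eqref{eq:noindep}.

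Thus $I'$ and $J'$ are each divided into a bounded number of parts. Let $W_2$ be the union of all the recorded rectangles $D^\circ\times D$. They have bounded overlap and $\Bad$ is $\eta$-dense on them, so $N(W_2)=O(N(\Bad))$. If $u$ and $v$ lie in one part and both $(u,v)$ and $(v,u)$ are sure zeros, then $u,v\in D^\circ$, and so $(u,v)\in W_2$.

For each output rectangle, each part of $I'$, and each part of $J'$, form a cluster from the union of the two parts. Add all singletons. The overlap is bounded. Let $W^*$ be the union of $W$, $W_1$, $W_2$, and their transposes, so that $N(W^*)=O(N(\Bad))$.

Consider a pair $(u,v)\notin W^*$. Both $(u,v)$ and $(v,u)$ are sure, and they have the same value because $X$ is symmetric. If the value is $1$, then $(u,v)$ lies in some $I'\times J'$, and so $R_{uv}=1$. If the value is $0$, then $u\ne v$, neither ordered pair lies in an output rectangle, and $u$ and $v$ share no part, and so $R_{uv}=0$. Hence $\{|X-R|\ge1/2\}\le W^*$.
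\end{proof}

\begin{corollary}\label{cor:overlap}
For every $r$ there are constants $r'$ and $c$ with the following property. Let $\norm{\cdot}$ be an efficient admissible norm, assumed transpose-invariant in the complete setting. Given $A$, one can find in polynomial time an $r'$-overlapping clustering whose matrix $R$ satisfies $\norm{A-R}\le c\,\norm{A-B}$ for the matrix $B$ of every $r$-overlapping clustering.
\end{corollary}
\begin{proof}
The relaxation has polynomial size for fixed $r$. Minimize $\norm{A-X}$ over it and round $X$ by Theorem~\ref{thm:overlap}. By Observation~\ref{obs:ie}, Lemma~\ref{lem:transfer} applies to $R$, $B$, and $X$. Now use Observation~\ref{obs:reduce}.
\end{proof}

In the complete setting this covers $f$ of the error vector for every efficient monotone symmetric norm $f$, including the minimax objective: take the sum of $f$ applied to the row sums and to the column sums of $|M|$. In the bipartite setting, Theorem~\ref{thm:overlap} also extends the vertex-by-vertex guarantee of~\cite{PM} to overlapping clusters. For a $0/1$ matrix $A$ we have $F_\epsilon(X)\le|X-A|/\epsilon$ and $|R-A|\le\{|X-R|\ge1/2\}+2|X-A|$. Taking $N$ to be the $\ell^1$ norm of one row, with $c$ and $\epsilon$ from Theorem~\ref{thm:overlap}, gives
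\[ \sum_v|R_{uv}-A_{uv}|\le(c/\epsilon+2)\sum_v|X_{uv}-A_{uv}|\qquad\text{for every }u\in V_1. \]

\appendix
\section{Recovering Every Large Cluster under Spectral Noise}\label{apx:recovery}
The appendices concern the complete setting. We write $\norm{\cdot}_\op$ for the spectral norm.

\begin{proposition}
Let $B$ be the matrix of a clustering and let $\tau=\norm{A-B}_\op$. Run the algorithm of Corollary~\ref{cor:main} on $A$ with the spectral norm. Then for every cluster $C$ of $B$ of size $s\ge1000\tau$, some output cluster $C'$ satisfies $|C\triangle C'|\le10^6\tau^2/s$.
\end{proposition}
\begin{proof}
If $\tau=0$ the output is exact. Otherwise $\xi\le\tau/30$, and Theorem~\ref{thm:main} gives $\norm{R-B}_\op\le245(2\tau+\xi)\le500\tau$. So $y=(R-B)\one_C$ satisfies $|y|^2\le(500\tau)^2s$. If no output cluster contained at least half of $C$, then $|y_v|>s/2$ for all $v\in C$, which would force $s<1000\tau$. So some output cluster $C'$ contains at least half of $C$. Then $|y_v|\ge s/2$ for every $v\in C\triangle C'$, and the bound follows.
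\end{proof}

For example, let $G$ be the adjacency matrix of a planted partition graph with known edge probabilities $p$ inside clusters and $q<p$ between them, where $p\ge(\log n)/n$. Take $A_{uv}=(G_{uv}-q)/(p-q)$ for $u\ne v$, and $A_{uu}=1$. With high probability $\norm{G-\Ex G}_\op=O(\sqrt{pn})$~\cite[Theorem~5.2]{LR}, so $\tau=O(\sqrt{pn}/(p-q))$. Every cluster larger than a sufficiently large constant times $\sqrt{pn}/(p-q)$ is then recovered to within $1\%$, whatever the other clusters are. Zurek and Chen~\cite{ZC} recover clusters exactly in this model, at sizes larger by a factor $\sqrt{\log n}$.

\section{Matrix Norms and the Failure of Simultaneous Approximation}\label{apx:example}
Algorithm~\ref{alg:main} does not depend on the norm, but the fractional clustering does. This dependence is unavoidable, in contrast with the results of~\cite{DMN,CLY}.

For $s\ge2$, take a clique on \emph{centers} $v_1,\dots,v_s$. Attach to each $v_i$ new vertices $w_{ij}$, for $j\ne i$, that form a clique with $v_i$. Let $A$ be the adjacency matrix of this graph on $n=s^2$ vertices, with unit diagonal.

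\begin{proposition}
For this input, some clustering is a $2$-approximation for every monotone symmetric norm of the error vector, but has ratio $\Omega(n^{1/4})$ in the spectral norm. Every clustering has ratio $\Omega(n^{1/8})$ in either the spectral or the nuclear norm.
\end{proposition}
\begin{proof}
For $i<j$, every clustering makes an error on one of the pairs $v_iv_j$, $v_iw_{ij}$, $v_jw_{ij}$. These triples of pairs are disjoint, and each pair contains a center. So every clustering has at least $\binom s2$ errors, and the centers have at least $(s-1)/2$ errors on average.

Let $B_1$ have the $s$ attached cliques as its clusters. It has $s-1$ errors at each center and none elsewhere. Averaging over permutations of the centers shows that it is a $2$-approximation for every monotone symmetric norm of the error vector. Its error matrix is the adjacency matrix of $K_s$, with spectral norm $s-1$ and nuclear norm $2(s-1)$. Let $B_2$ be obtained by moving all the centers into one new cluster. Its errors form disjoint stars, so its spectral error is $\sqrt{s-1}$. This proves the first statement.

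For any clustering, the product of the spectral and nuclear norms of the error matrix is at least its squared Frobenius norm, and hence at least $s(s-1)$. The product of the two optima is at most $2(s-1)^{3/2}$. So the product of the two ratios is at least $\sqrt s/2$.
\end{proof}

\section{Hardness without the Three Invariances}\label{apx:hard}
\begin{proposition}
If condition (1) or condition (2) is deleted from Assumption~\ref{ass}, then Corollary~\ref{cor:main} fails for every constant ratio unless $\mathrm P=\mathrm{NP}$. Under the Unique Games Conjecture, the same holds for condition (3).
\end{proposition}
\begin{proof}
Write $\norm M_{\max}$ for the maximum-entry norm.

\caze{1}{Rows may not be negated.}
Take an instance $w_1,\dots,w_m$ of \textsc{Partition} with sum $2\sigma$, where $\sigma$ is an integer. Add two vertices $a,b$ with $w_a=w_b=-\sigma$. Let every entry of $A$ be $1/2$, and for a large number $\Gamma$ let
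\[ \norm M=\Gamma\norm{w^\top M}_\infty+\Gamma\norm{\one_{\{a,b\}}^\top M}_\infty+\norm M_{\max}. \]
This norm satisfies (2) and (3). For $M=A-B$, the first two terms are integer multiples of $\Gamma$. They both vanish exactly when $B$ has two clusters, which separate $a$ from $b$ and each have weight zero. So $\OPT=1/2$ if the instance is solvable, and $\OPT\ge\Gamma$ otherwise.

\caze{2}{Columns may not be negated.}
Take nonempty subsets $S_1,\dots,S_m$ of a ground set of size $q$, and let $h$ be the least size of a set that meets them all. It is NP-hard to approximate $h$ within any constant~\cite{DS}. Put $\Gamma=q+2$ and $p_i=2i\Gamma$. For each $i$, create a group of $p_i+1$ \emph{members} with target $p_i$ and $p_i$ \emph{dummies} with target $p_i+1$. Label the members with elements of $S_i$, using every element. Let $A_{uv}$ be the target of $u$ divided by $n$, and define
\[
\norm M=\Gamma\max_{u\text{ a dummy}}|(M\one)_u|+\sum_e\ \max_{u\text{ labeled }e}|(M\one)_u|+\norm M_{\max}.
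\]
This norm satisfies (1) and (3). For $M=A-B$, the number $(M\one)_u$ is the target of $u$ minus the size of its cluster.

Given a hitting set, cluster the dummies of each group with one member whose label is in the hitting set, and cluster the other members of the group together. This shows $\OPT\le h+1<\Gamma$. Conversely, consider a clustering of cost less than $\Gamma$. A dummy of group $i$ lies in a cluster of size exactly $p_i+1$. That cluster contains no vertex of another group, since the targets there differ from $p_i+1$ by at least $\Gamma$. So it contains a member of group $i$, which misses its target by $1$. The labels of these members form a hitting set. Hence $h\le\OPT\le h+1$.

\caze{3}{Columns may not be permuted.}
The norms $\sum_{u,v}w_{uv}|M_{uv}|$ with positive weights satisfy (1) and (2). With negligible weights on missing edges, they express correlation clustering on arbitrary weighted graphs. That problem is as hard to approximate as minimum multicut~\cite{CGW}, which has no constant-factor approximation under the Unique Games Conjecture~\cite{CKKRS}.
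\end{proof}
\end{document}
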